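# A tight projection profile bound for linear classifiers on arbitrarily dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the margin distribution of a linear classifier controls its generalization when the examples may depend on each other in any way. Our bound is a function of the projection profile of Garg, Har-Peled and Roth, and it combines all projection dimensions instead of selecting one. It is optimal up to a universal constant for every margin distribution with distances at most 1/4, every training error and every confidence level in the nontrivial range. The bound implies the best known single-margin bound, without its independence assumption, and improves on it by a polynomial factor for some margin distributions, even on i.i.d. data. It also yields the optimal regret of online classification in terms of the margin distribution.

## 1 Introduction

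Linear classifiers are often trained in spaces whose dimension far exceeds the sample size. Margins are the usual explanation of their success. Two features of real data complicate this explanation. First, the distances of the examples from the separating hyperplane are spread over many scales. Second, the examples are often dependent: they are consecutive words of a text, or they are collected by a system that reacts to what it has seen.

Garg, Har-Peled and Roth [GHR02] addressed the first issue with the *projection profile*. Up to constants in and in front of the exponential, its empirical version is $A(k)/m$, where

$$A(k)=\sum_{t=1}^m e^{-k\nu_t^2}$$

and $\nu_1,\dots,\nu_m$ are the margins of the examples. It estimates the fraction of predictions changed by a random projection to $k$ dimensions. Their main theorem bounds the generalization gap on i.i.d. data by the profile at one value of $k$ plus a VC term of order $\sqrt{k\ln(m/k)/m}$. Kabán and Durrant [KD17] proved a bound of this form without the logarithm.

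A parallel line of work counts the examples with margin below a single threshold [BM02, McA03, GKL20]. It culminates in the bound of Larsen and Schalburg [LS25], which is tight in terms of the threshold and that count. These results also assume independence. For dependent data, sequential complexities [RST15, KM15, BDR21] can be applied to a ramp loss. This again uses one scale, and it loses logarithmic factors.

We treat both issues together. With no assumption on the joint law of the examples, we show that a classifier with $N$ training errors has a gap of order at most

$$\frac1m\min_K\left\{A(K)+K+\sum_{k=1}^K\sqrt{\frac{\min(A(k),N)}{k}}\right\},$$

apart from confidence terms. Each added dimension is thus charged only for the examples whose classification is still uncertain at that dimension. For evenly spread margins this gives a gap of order $m^{-1/3}$, whereas the bounds of [GHR02] and [LS25] give no better than $m^{-1/4}$. We also prove a matching lower bound for each margin distribution separately.

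Random projection followed by a VC argument is not available here, since halfspaces violate the uniform martingale law of large numbers already in the plane. We use a randomized Perceptron instead. Encoding a classifier by the updates of an online algorithm is the idea of [BPS09]. Making the updates at random and chaining the resulting covers is due to [ABD+21], and was extended to real-valued classes in [BDR21]. PAC-Bayesian chaining appears in [AB07]. Our addition is a Perceptron whose step size and update probability depend on its current score, in such a way that its coding cost is governed by the observed projection profile.

Section 3 states the upper and lower bounds and proves the first. Section 4 proves the second, derives the consequence for online learning, and compares the result with earlier bounds.

## 2 Preliminaries

The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is a random sequence with $x_t\in\mathbb R^n$, $\|x_t\|\le1$ and $y_t\in\{-1,1\}$. Its joint law is arbitrary. We put $z_t=y_tx_t$, let $P_t$ be the conditional law of $z_t$ given the first $t-1$ examples, and write $P_tf=\int f\,dP_t$.

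A classifier is a vector $h$ with $\|h\|\le1$. It errs on $z$ if $h^Tz\le0$. Its margins are $\nu_t=h^Tz_t$, and $\rho(h)=(\rho_1(h)\le\dots\le\rho_m(h))$ is the sorted list of the distances $|\nu_t|$.

**Definition 2.1** With $I(\cdot)$ the indicator function, let

$$N(h)=\sum_{t=1}^m I(\nu_t\le0),\qquad \overline N(h)=\sum_{t=1}^mP_t\{z:h^Tz\le0\}.$$

The *empirical error* is $\widehat E(h)=N(h)/m$, and the *expected error* is $\overline E(h)=\overline N(h)/m$.

For i.i.d. examples, $\overline E(h)$ is the usual probability of error on a new example. In general it is the average conditional error along the observed sequence, as in [RST15].

**Definition 2.2** For a finite list of distances $\rho$ and real $k\ge0$, let $A_\rho(k)=\sum_ie^{-k\rho_i^2}$. For $N\ge0$ and $L\ge1$, let

$$B(\rho,N,L)=\min_{K\in\{1,2,\dots\}}\left\{A_\rho(K)+K+\sum_{k=1}^K\sqrt{\frac{\min(A_\rho(k),N)}{k}}\right\}+\sqrt{NL}+L .$$

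We drop the subscript when the list is clear. Throughout, $L=\ln(e/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

We use the chain rule for the Kullback–Leibler divergence, and the change of measure inequality

$$E_{\Pi'}Z\le \mathrm{KL}(\Pi'\|\Pi)+\ln E_\Pi e^Z,\tag{1}$$

valid for probability measures $\Pi,\Pi'$ and bounded $Z$. Also, if $Y$ is a sum of $r$ independent fair signs, then $EY^2=r$ and $EY^4\le3r^2$. The Paley–Zygmund inequality and symmetry therefore give

$$\Pr[Y\ge\sqrt r/2]\ge 3/32>1/11.\tag{2}$$

## 3 A Margin Distribution Bound for Dependent Data

Our main result is the following.

**Theorem 3.1** *For every joint law of $S$ and every $0<\delta<1$, with probability at least $1-\delta$, all classifiers $h$ satisfy*

$$|\overline E(h)-\widehat E(h)|\le \frac Cm\,B\big(\rho(h),N(h),L\big).$$

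The bound does not increase when distances grow or errors are removed. The next theorem, proved in Section 4.1, shows that no dimension-free bound with this property can be smaller by more than a constant factor.

**Theorem 3.2** *There are universal constants $c,\delta_0>0$ with the following property. Let $0\le\rho_1\le\dots\le\rho_m\le1/4$, $N\in\{0,\dots,m\}$ and $e^{-m}\le\delta\le\delta_0$. Then there are a dimension $n$ and a joint law of $S$ such that, with probability at least $\delta$, some classifier $h$ satisfies*

$$\rho_i(h)\ge\rho_i\ \text{ for all } i,\qquad N(h)\le N,\qquad \overline E(h)-\widehat E(h)\ge\frac cm\,B(\rho,N,L).$$

### 3.1 Proving the Margin Distribution Bound

We approximate $h$ by a sequence of vectors $u_1,\dots,u_m$ generated by a random procedure. The procedure has a *blind* version, which knows nothing about $h$ and to which martingale inequalities apply. It also has a *guided* version, which follows $h$. We show that if $A(k)\le M$, then the guided version disagrees with $h$ on $O(M)$ examples and has divergence $O(k)$ from the blind one. We then chain over $M$.

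**Definition 3.3 (tracker)** Fix an integer $k\ge1$ and a real $M\ge k$. Put

$$\eta=\frac kM,\qquad s(a)=\tfrac12\max\big(|a|,k^{-1/2}\big),\qquad w(a)=e^{3-12k\,s(a)^2}\in(0,1].$$

Given $S$, the *$(k,M)$-tracker* starts at $u_1=0$. In round $t$ it draws a point $\xi_t$, independently of its earlier choices. With probability $1/2$ this point is $z_t$, and otherwise it is a fresh draw from $P_t$. The tracker computes $a_t=u_t^T\xi_t$, chooses $\sigma_t\in\{-1,0,1\}$, and sets

$$u_{t+1}=u_t+\sigma_t\,s(a_t)\,\xi_t .$$

- The *blind* tracker takes $\sigma_t=1$ and $\sigma_t=-1$ with probability $p_t=\eta w(a_t)/16$ each.
- Call $z$ *bad* for $u$ if $|h^Tz-u^Tz|>s(u^Tz)$. If $\xi_t$ is bad for $u_t$, the tracker *guided by $h$* takes $\sigma_t=\mathrm{sign}(h^T\xi_t-a_t)$ with probability $\eta$. In all other cases it takes $\sigma_t=0$.

For fixed $S$, let $\Pi$ and $\Pi_h$ be the laws of $(\xi_t,\sigma_t)_{t\le m}$ in the two versions, and write $\mathrm{KL}=\mathrm{KL}(\Pi_h\|\Pi)$. For functions $f_t$ on the unit ball that are determined by $u_t$, put

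$$\widehat T(f)=E_{\Pi_h}\sum_tf_t(z_t),\qquad \overline T(f)=E_{\Pi_h}\sum_tP_tf_t .$$

We need four such families:

$$g_t(z)=I(u_t^Tz\le0),\qquad \varphi_t(z)=|g_t(z)-I(h^Tz\le0)|,$$

$$w_t(z)=w(u_t^Tz),\qquad b_t(z)=I(z\text{ is bad for }u_t).$$

**Lemma 3.4** *For every $S$ and $h$:*

*(a) $\varphi_t(z)\le b_t(z)+w_t(z)$ and $w_t(z)\le b_t(z)+e^{3-k(h^Tz)^2}$ for all $z$;*

*(b) $\widehat T(b)+\overline T(b)\le8M$;*

*(c) $\mathrm{KL}\le12k+\frac\eta8\big(\widehat T(w)+\overline T(w)\big)$.*

**Proof:** (a) Both claims are clear if $z$ is bad, so assume it is not. Let $a=u_t^Tz$ and $\nu=h^Tz$. If $|a|>k^{-1/2}$, then $|\nu-a|\le|a|/2$ and $\varphi_t(z)=0$. Otherwise $w(a)=1$. This proves the first claim. The second follows from $|\nu|\le|a|+s(a)\le3s(a)$.

(b) We use the Perceptron argument [Nov62]. In a guided round with $\sigma_t\ne0$,

$$\|u_{t+1}-h\|^2\le\|u_t-h\|^2-2s(a_t)|h^T\xi_t-a_t|+s(a_t)^2\le\|u_t-h\|^2-s(a_t)^2 .$$

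Hence every guided run satisfies

$$\sum_t|\sigma_t|\,s(a_t)^2\le1.\tag{3}$$

Since $s^2\ge1/(4k)$, there are at most $4k$ updates. Their expected number is $\frac\eta2(\widehat T(b)+\overline T(b))$, which gives (b).

(c) The point $\xi_t$ has the same conditional law in both versions, so only $\sigma_t$ contributes to the chain rule. If $\xi_t$ is not bad, the contribution is $-\ln(1-2p_t)\le4p_t$. If it is bad, the contribution is

$$\eta\ln\frac\eta{p_t}+(1-\eta)\ln\frac{1-\eta}{1-2p_t}\le\eta\ln\frac{16}{w(a_t)}+4p_t\le12\eta k\,s(a_t)^2+4p_t,$$

because $\ln16<3$. Therefore

$$\mathrm{KL}\le12k\,E_{\Pi_h}\sum_t|\sigma_t|s(a_t)^2+\frac\eta4E_{\Pi_h}\sum_tw(a_t).$$

Now apply (3) and the definition of $\xi_t$. ∎

The next lemma is a form of the PAC-Bayes–Bernstein inequality of [SLC+12]. We include the proof because our prior $\Pi$ depends on the sample. The lemma covers one tracker, or two trackers run independently given $S$. In the second case $f_t$ may depend on both current states, $\Pi$ and $\Pi_h$ are product laws, and KL is the sum of the two divergences.

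**Lemma 3.5** *Fix the parameters of the trackers, a measurable rule that assigns to their current states a function $f_t$ with values in $[-1,1]$, and numbers $|\lambda|\le1$ and $\ell>0$. With probability at least $1-e^{-\ell}$ over $S$, all $h$ satisfy*

$$\lambda\big(\overline T(f)-\widehat T(f)\big)\le\lambda^2\,\overline T(f^2)+\mathrm{KL}+\ell .$$

**Proof:** Round $t$ of a blind tracker uses only the first $t$ examples. The sample and the blind runs can therefore be generated together, in the order example 1, round 1, example 2, round 2, and so on. In this order $f_t$ is known before $z_t$ is drawn, and the law of $z_t$ given everything earlier is $P_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$P_te^{-\lambda f_t}\le\exp\big(-\lambda P_tf_t+\lambda^2P_tf_t^2\big).$$

Thus $Z=\sum_t\big[\lambda(P_tf_t-f_t(z_t))-\lambda^2P_tf_t^2\big]$ satisfies $E_SE_\Pi e^Z\le1$. By Markov's inequality, $E_\Pi e^Z\le e^\ell$ with probability at least $1-e^{-\ell}$. This event does not involve $h$. On it, apply (1) with $\Pi'=\Pi_h$. ∎

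Let $M_j=2^{-j}m$. Call a pair of integers $(k,j)$ *admissible* if

$$k\ge1,\qquad 0\le j\le2k,\qquad k+L\le M_j.$$

For each admissible pair put $\lambda_{k,j}=\sqrt{(k+L)/M_j}$. We apply Lemma 3.5 with $\ell=L+4k$ in the following cases:

- to the $(k,M_j)$-tracker, with $(f,\lambda)=(w,\frac12)$, $(g,\frac12)$ and $(g,\pm\lambda_{k,j})$;
- if $j\ge1$, to this tracker together with the $(k',M_{j-1})$-tracker, for each $k'\le k$, with $f$ the difference of their functions $g$ and $\lambda=\pm\lambda_{k,j}$.

For each $k$ there are at most $(2k+1)(2k+4)\le18k^2$ applications, and $\sum_k18k^2e^{-4k}<1$. So the event $\mathcal G$ on which all of them hold has probability at least $1-\delta$.

The quantities $\overline T(\cdot)$ involve margins of points that were never observed. On $\mathcal G$, the observed profile controls them too.

**Lemma 3.6** *Suppose that $\mathcal G$ holds, $(k,j)$ is admissible, and $A_{\rho(h)}(k)\le M_j$. Then the $(k,M_j)$-tracker guided by $h$ satisfies*

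$$\mathrm{KL}\le50k,\qquad \widehat T(\varphi)+\overline T(\varphi)\le310M_j,\qquad \overline T(g)\le2N(h)+836M_j .$$

**Proof:** Write $M=M_j$ and note that $\ell\le4M$. For $f\in\{w,g\}$ we have $f^2\le f$, so the case $\lambda=1/2$ gives

$$\overline T(f)\le2\widehat T(f)+4\,\mathrm{KL}+16M.\tag{4}$$

Lemma 3.4(a,b) gives $\widehat T(w)\le8M+e^3M\le29M$. Substituting Lemma 3.4(c) into (4) and using $\eta\le1$,

$$\overline T(w)\le2\widehat T(w)+48k+\tfrac12\big(\widehat T(w)+\overline T(w)\big)+16M .$$

Hence $\overline T(w)\le5\widehat T(w)+128M\le273M$. The first two claims now follow from Lemma 3.4. The third follows from (4) and $\widehat T(g)\le N(h)+\widehat T(\varphi)$. ∎

**Proof of Theorem 3.1:** If $m<1+L$ the claim is trivial, since $B\ge1+L$. Otherwise assume $\mathcal G$, fix $h$, and write $A=A_{\rho(h)}$, $N=N(h)$ and $\overline N=\overline N(h)$.

Let $k_j$ be the least integer $k\ge1$ with $A(k)\le M_j$, or $\infty$ if there is none. The sequence $k_j$ is nondecreasing and $k_0=1$. Since $A(k)\ge me^{-k}$, we have $j\le2k_j$. Let $J$ be the largest $j$ with $k_j+L\le M_j$. Then $(k_j,j)$ is admissible for every $j\le J$. Let $i$ be the largest $j\le J$ with $M_j\ge N$.

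Use a superscript $j$ for the $(k_j,M_j)$-tracker, and put $\Delta_j=\overline T(g^j)-\widehat T(g^j)$. Lemma 3.6 gives

$$|\overline N-N-\Delta_J|\le310M_J,\qquad \overline T\big((g^i)^2\big)\le838M_i .$$

For $i<j\le J$ it also gives

$$\overline T\big((g^j-g^{j-1})^2\big)\le\overline T(\varphi^j)+\overline T(\varphi^{j-1})\le930M_j .$$

The divergences involved at level $j$ total at most $100k_j$. The inequalities with $\lambda=\pm\lambda_{k_j,j}$ therefore yield

$$|\Delta_i|\lesssim\sqrt{M_i(k_i+L)},\qquad |\Delta_j-\Delta_{j-1}|\lesssim\sqrt{M_j(k_j+L)} .$$

Summing,

$$|\overline N-N|\lesssim M_J+\sum_{j=i}^J\sqrt{M_j(k_j+L)}.\tag{5}$$

It remains to compare (5) with $B$. Fix $K$ and let $R=A(K)+K+L$. If $M_{J+1}>R$, then $k_{J+1}\le K$ and $k_{J+1}+L\le M_{J+1}$, contrary to the choice of $J$. So $M_J\le2R$. The $j$th term of the sum in (5) is at most $M_j$. Hence the terms with $M_j\le2R$ total at most $4R$.

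Let $\mathcal J$ be the set of remaining indices in the sum. For $j\in\mathcal J$ we have $k_j\le K$. We also have $i\le j<J$, so $M_j\le M_i<2N$. It follows that

$$\sum_{j\in\mathcal J}\sqrt{M_jL}\lesssim\sqrt{NL}.$$

If $1\le k\le k_j$, then $M_j\le A(k-1)\le eA(k)$. Here the first inequality uses the minimality of $k_j$ when $k\ge2$, and $A(0)=m$ when $k=1$. Since $\sqrt{k_j}\le\sum_{k\le k_j}k^{-1/2}$,

$$\sum_{j\in\mathcal J}\sqrt{M_jk_j}\le\sum_{k=1}^K\frac1{\sqrt k}\sum_{j:\,M_j\le e\min(A(k),N)}\sqrt{M_j}\lesssim\sum_{k=1}^K\sqrt{\frac{\min(A(k),N)}k}.$$

Minimizing over $K$ completes the proof. ∎

## 4 Analysis

We first express the bound directly in terms of the distances. For a sorted list $\rho$ of any length, let

$$\Lambda(\rho)=\sum_i\min\Big(1,\frac1{\sqrt i\,\rho_i}\Big),\qquad \beta_j=\min\Big(2^j,\frac{2^{j/2}}{\rho_{2^j}}\Big).$$

Here $1/0=\infty$, and $j\ge0$ ranges over the indices for which $\rho_{2^j}$ exists. The terms of $\Lambda$ are nonincreasing, so grouping them dyadically gives $\Lambda\le\sum_j\beta_j\le2\Lambda$.

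**Lemma 4.1** *For every integer $K\ge\max(1,\Lambda(\rho))$,*

$$A_\rho(K/2)+\sum_{k=1}^K\sqrt{A_\rho(k/2)/k}\lesssim K.$$

**Proof:** We have $A_\rho(k/2)\le\sum_j2^j\exp(-k\rho_{2^j}^2/2)$, and the square root is subadditive. The indices with $\beta_j=2^j$ together contribute at most $2K$ to $A_\rho(k/2)$, and hence $O(K)$ to the left side.

Any other index contributes at most $2^{j+1}/(K\rho_{2^j}^2)=2\beta_j^2/K\le4\beta_j$ to the first term. To the sum it contributes at most

$$2^{j/2}\int_0^\infty e^{-x\rho_{2^j}^2/4}x^{-1/2}\,dx=2\sqrt\pi\,\beta_j .$$

Finally, $\sum_j\beta_j\le2K$. ∎

Distances are at most 1, so $\Lambda(\rho(h))\ge\sqrt m$. Taking $K=\lceil\Lambda(\rho(h))\rceil$ in Theorem 3.1 gives the following, the case $L>m$ being trivial.

**Corollary 4.2** *With probability at least $1-\delta$, all $h$ satisfy*

$$|\overline E(h)-\widehat E(h)|\lesssim\frac1m\sum_{i=1}^m\min\Big(1,\frac1{\sqrt i\,\rho_i(h)}\Big)+\sqrt{\frac Lm}.$$

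### 4.1 Proving the Lower Bound

Fix $\rho$ and $N$ as in Theorem 3.2. Call $h$ *feasible* if $N(h)\le N$ and $\rho_i(h)\ge\rho_i$ for all $i$. The second condition holds if the rounds can be matched to the entries of $\rho$ so that each distance is at least its entry. We call $\overline N(h)-N(h)$ the *gain* of $h$.

Both constructions below use a unit vector $e_0$ with $h^Te_0=1/\sqrt2$. Unused rounds are filled with the example $(e_0,1)$. Such a round can be matched to any entry, and it affects neither the errors nor the gain.

The first construction works at one scale. As in [GKL20], the classifier errs on points that happen to be underrepresented in the sample.

**Lemma 4.3** *Let $s,q,R\ge1$ be integers and $d=sq$. Suppose that at least $R\max(d,N)$ entries of $\rho$ are at most $1/(4\sqrt s)$. Then there is a law of $S$ under which some feasible $h$ has gain at least $c(d+\sqrt{Nd})$, with probability at least $11^{-q}$ if $s=R=1$, and at least $1/4$ if $R=11^q$.*

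**Proof:** Let $r=\max(1,\lfloor N/d\rfloor)$. Take orthonormal vectors $e_0$ and $e_{ab}$, for $1\le a\le s$ and $1\le b\le R$. Give each pair $(a,b)$ its own $q$ batches of $r$ rounds. In each of these rounds toss a fair sign, and output with label 1 the point

$$e_0\ \text{ if the sign is }+1,\qquad x_{ab}=\frac1{\sqrt2}\Big(\frac{e_0}{2\sqrt s}-e_{ab}\Big)\ \text{ otherwise}.$$

This uses $Rdr\le R\max(d,N)$ rounds. Call $(a,b)$ *lucky* if the signs in each of its batches sum to at least $\sqrt r/2$. By (2), this has probability at least $11^{-q}$. For each $a$ that has a lucky pair, choose one, and set

$$h=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt s}\sum_{\text{chosen}}e_{ab}\Big).$$

Then $h^Tx_{ab}=-1/(4\sqrt s)$ for chosen pairs, and $h^Tx_{ab}=1/(4\sqrt s)$ for the others. If $r=1$, no chosen point occurs in the sample. If $r>1$, there are at most $dr\le N$ errors. So $h$ is feasible.

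Each batch of a chosen pair contributes half its sum of signs to the gain, and all other batches contribute zero. If at least $s/2$ pairs are chosen, the gain is at least $d\sqrt r/8\ge c(d+\sqrt{Nd})$. For $s=R=1$ this has probability at least $11^{-q}$. For $R=11^q$, each $a$ lacks a lucky pair with probability at most $1/e$. Markov's inequality then gives success probability at least $1-2/e>1/4$. ∎

The second construction uses dependence. It adds up the gains from all scales without dividing the norm of $h$ among them. At each scale the sample selects a subspace containing $h$, but leaves the signs of $h$ within that subspace free for later scales. Write $\Lambda_N=\Lambda(\rho_1,\dots,\rho_N)$.

**Lemma 4.4** *Let $N\ge4$. There are a law of $S$ and a feasible $h=h(S)$ whose gain is at least $c\Lambda_N$ in expectation, and at least $c\Lambda_N$ with probability at least $c$. In every round other than a filler round, $x_t$ is determined by the past, $y_t$ is a fresh fair sign, and $h^Tx_t\neq0$.*

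**Proof:** *Choice of scales.* For $2\le j\le\log_2N$, let $d_j\ge1$ be the largest power of two that is at most $\min\big(2^{j-2},1/(16\rho_{2^j}^2)\big)$. Then $\sqrt{2^jd_j}\ge\beta_j/\sqrt{32}$.

Keep the index $j$ if $d_j>d_{j'}$ for all $j'>j$. For any $j$, the first kept index $j'\ge j$ satisfies $d_{j'}\ge d_j$, and so $\sqrt{2^jd_j}\le2^{-(j'-j)/2}\sqrt{2^{j'}d_{j'}}$. Also $\beta_0+\beta_1\le3<4=\beta_2$. Summing geometric series, we obtain

$$W:=\sum_{j\text{ kept}}\sqrt{2^{j-2}d_j}\ge c\Lambda_N .$$

*The process.* We maintain an orthonormal list $v_1,\dots,v_D$, orthogonal to $e_0$, where $D$ is a power of two. Its *candidates* are the unit vectors $D^{-1/2}\sum_i\pm v_i$. To *halve* the list, replace each pair $v_{2i-1},v_{2i}$ by one of

$$p_i=\frac{v_{2i-1}+v_{2i}}{\sqrt2},\qquad p_i'=\frac{v_{2i-1}-v_{2i}}{\sqrt2}.$$

The new list is orthonormal, and each of its candidates is a candidate of the old list.

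Start with $D=2\max_jd_j$, and run one phase for each kept $j$, in increasing order. In phase $j$, put $d=d_j$ and $r=2^{j-2}/d$. First halve the list, always taking $p_i$, until $D=2d$. This is possible because the kept $d_j$ are strictly decreasing powers of two. Then, for each $i\le d$, present each of the two points

$$x_i^\pm=\frac1{\sqrt2}\Big(\pm p_i-\frac{e_0}{2\sqrt d}\Big)$$

$r$ times with fresh fair labels. Let $Y_i^\pm$ be the two sums of labels, and call $i$ *lucky* if both are at least $\sqrt r/2$. End the phase by halving the list, taking $p_i$ for lucky $i$ and $p_i'$ otherwise.

After the last phase, take any candidate $h_*$ and let $h=(e_0+h_*)/\sqrt2$.

*Feasibility.* Consider phase $j$. The vector $h_*$ is a candidate of the list at the end of this phase. If $i$ is not lucky, then $h_*^Tp_i=0$, and both $h^Tx_i^\pm$ equal $-1/(4\sqrt d)$. If $i$ is lucky, then $h_*^Tp_i=\pm d^{-1/2}$, and the two values are $1/(4\sqrt d)$ and $-3/(4\sqrt d)$ in some order.

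So all $2^{j-1}$ rounds of the phase have distance at least $\rho_{2^j}$. Match them to the entries of ranks $2^{j-1}+1,\dots,2^j$. The phases use at most $N$ rounds in total, so $h$ is feasible.

*The gain.* A round with a fair label contributes $\frac12y_t\,\mathrm{sign}(h^Tx_t)$. Whichever candidate is finally chosen, index $i$ of a phase therefore contributes at least

$$G_i=-\tfrac12(Y_i^++Y_i^-)+\tfrac12\sqrt r\,I(i\text{ is lucky}).$$

By (2), $EG_i\ge\sqrt r/242$. Also $(EG_i^2)^{1/2}\le2\sqrt r$. The sum $G$ over all indices and phases thus has $EG\ge W/242$ and $(EG^2)^{1/2}\le2W$. By the Cauchy–Schwarz inequality,

$$\tfrac12EG\le E\big[G\,I(G\ge\tfrac12EG)\big]\le2W\sqrt{\Pr[G\ge\tfrac12EG]}.$$

Hence $G\ge W/484$ with probability at least $968^{-2}$. ∎

**Proof of Theorem 3.2:** Write $A=A_\rho$, and let $k_*$ be the least integer $k\ge1$ with $A(k)<14(N+k)$. We claim that

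$$B(\rho,N,L)\lesssim\big(k_*+\sqrt{Nk_*}\big)+\Lambda_N+\big(L+\sqrt{NL}\big).\tag{6}$$

If $N\le k_*$, this follows by taking $K=k_*$. Otherwise $A(k_*)<28N$. Let $A_N$ be the profile of $(\rho_1,\dots,\rho_N)$. For $k\ge2k_*$,

$$\sum_{i>N}e^{-k\rho_i^2}\le e^{-k\rho_N^2/2}A(k_*)\le28A_N(k/2),$$

and so $A(k)\le29A_N(k/2)$. Take $K=2k_*+\lceil\Lambda_N\rceil$. The terms with $k<2k_*$ in the definition of $B$ total $O(\sqrt{Nk_*})$. Lemma 4.1 bounds the other terms and $A(K)$ by $O(K)$. This proves (6).

Let $\delta_0=968^{-2}$. It now suffices to achieve each of the three terms in (6) as a gain, up to a constant and with probability at least $\delta$. We may then use the law belonging to the largest term.

For the third term, apply Lemma 4.3 with $s=R=1$ and $q=\lfloor\ln(1/\delta)/\ln11\rfloor$. Here $cL\le q\le m$ and $11^{-q}\ge\delta$.

For the second term, apply Lemma 4.4 if $N\ge4$. If $N<4$, then $\Lambda_N\le3L$ and the third term covers it.

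The first term is also covered by the third if $k_*=1$. Otherwise put $k=k_*-1$, so that $A(k)\ge14(N+k)$. For $q\ge1$, let $n_q$ count the entries with $4(q-1)\le k\rho_i^2<4q$. We have

$$A(k)\le\sum_qn_qe^{-4(q-1)},\qquad \sum_{q\ge1}11^qe^{-4(q-1)}<14 .$$

So $n_q\ge11^q(N+k)$ for some $q$. Since $\rho_m\le1/4$, this integer satisfies $q\le1+k/64$, and hence $q\le k$. Let $s=\max(1,\lfloor k/(64q)\rfloor)$. Then $k/128\le sq\le k$, and the $n_q$ entries are all at most $1/(4\sqrt s)$. Lemma 4.3 with $R=11^q$ gives a gain of at least $c(k_*+\sqrt{Nk_*})$ with probability at least $1/4$. ∎

### 4.2 Online Classification

In online classification, a learner sees $x_t$, makes a randomized prediction, and then sees $y_t$. Regret bounds against the number of examples with margin below a threshold are given in [BPS09, MSZ25]. Since Theorem 3.1 allows any dependence, it yields the optimal regret against the actual errors of $h$, in terms of its whole margin distribution.

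**Corollary 4.5** *For all $m$ and $n$ there is a learner whose expected number of mistakes on every sequence of $m$ examples is at most*

$$\inf_h\big\{N(h)+C\Lambda(\rho(h))\big\}.$$

*Conversely, let $m\ge4$, let $0\le\rho_1\le\dots\le\rho_m\le1/4$, and let $n$ be large enough. For every learner there are a sequence and an $h$, with $\rho_i(h)\ge\rho_i$ for all $i$, on which the expected number of mistakes is at least $N(h)+c\Lambda(\rho)$.*

**Proof:** We use the standard backward induction. Let $S_t$ denote the first $t$ examples, and define

$$V_m(S_m)=\sup_h\{-N(h)-C'\Lambda(\rho(h))\},$$

$$V_{t-1}(S_{t-1})=\sup_{\|x\|\le1}\frac{1+V_t(S_{t-1},(x,1))+V_t(S_{t-1},(x,-1))}2 .$$

Flipping one label leaves $\rho(h)$ unchanged and changes $N(h)$ by at most 1. So it changes $V_m$, and by induction every $V_t$, by at most 1.

Given $x_t$, let $V^\pm=V_t(S_{t-1},(x_t,\pm1))$. The learner predicts $1$ with probability $(1+V^+-V^-)/2\in[0,1]$. For either label, its probability of a mistake plus $V_t$ equals $(1+V^++V^-)/2\le V_{t-1}$. Its expected number of mistakes is therefore at most $V_0-V_m$.

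It remains to show that $V_0\le0$. The value $V_0$ is the supremum of $E[m/2+V_m]$ over processes with fair labels in which $x_t$ is a function of the earlier labels. For such a process, $\overline N(h)\ge m/2$ for all $h$. Integrating the tail bound in Corollary 4.2 gives

$$E\sup_h\{m/2-N(h)-C\Lambda(\rho(h))\}\lesssim\sqrt m .$$

Since $\Lambda(\rho(h))\ge\sqrt m$, we get $V_0\le0$ for a large enough universal $C'$.

For the converse, use Lemma 4.4 with $N=m$. In expectation, any learner errs on half of the rounds with fair labels, and half the number of these rounds is exactly $\overline N(h)$. So the expected regret is at least the expected gain. ∎

### 4.3 Comparison with Existing Bounds

For i.i.d. data, Theorem 3.1 of [GHR02] bounds $\overline E-\widehat E$, with probability $1-4\delta$, by

$$\min_k\left\{\mu_k+2\sqrt{\frac{(k+1)\ln\frac{me}{k+1}+\ln\frac1\delta}{2m}}\right\},\qquad \mu_k=\frac6{m\delta}\sum_{t=1}^{2m}\exp\Big(-\frac{k\nu_t^2}{8(2+|\nu_t|)^2}\Big),\tag{7}$$

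where the sum runs over a double sample. If we simply replace $\min(A(k),N)$ by $N$ in our bound, we get

$$|\overline E-\widehat E|\lesssim\min_k\left\{\frac{A(k)}m+\sqrt{\frac{\widehat E\,(k+L)}m}+\frac{k+L}m\right\}.$$

Since $A(k)/m\le\mu_k$, this weakened form already implies (7), for $k<m$, up to a constant factor. It needs neither independence nor a second sample, and it removes both the logarithm and the factor $1/\delta$.

The next corollary is the bound of Larsen and Schalburg [LS25, Theorem 2], which they prove for i.i.d. samples. We show that Theorem 3.1 implies it for every joint law, including the coefficient 1 on the margin count.

**Corollary 4.6** *With probability at least $1-\delta$, for all $h$ and all $m^{-1/2}\le\gamma\le1$, the count $F=|\{t:\nu_t\le\gamma\}|$ satisfies $\overline N(h)\le F+CU$, where*

$$U=\sqrt{F\Big(\frac{\ln(em/F)}{\gamma^2}+L\Big)}+\frac{\ln(e\gamma^2m)}{\gamma^2}+L$$

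*and the square root is read as 0 if $F=0$.*

**Proof:** Apply Theorem 3.1 to the points $(x_t,y_t)/\sqrt2\in\mathbb R^{n+1}$ with labels $y_t$. For $\theta\in[\gamma/4,3\gamma/4]$, the classifier $h_\theta=(h,-\theta)/\sqrt2$ has margins $(\nu_t-\theta)/2$. Thus

$$\overline N(h)\le\overline N(h_\theta),\qquad N(h_\theta)=F-G(\theta),\quad\text{where } G(\theta)=|\{t:\theta<\nu_t\le\gamma\}|.$$

Call an example *inner* if $0<\nu_t\le\gamma$. Let $\Lambda_\theta$ be the value of $\Lambda$ on the distances $|\nu_t-\theta|/2$ of the inner examples, and take

$$K=\big\lceil\Lambda_\theta+64\gamma^{-2}\ln(e\gamma^2m)\big\rceil.$$

By Lemma 4.1, the inner part of the profile contributes $O(K)$ to $B$. The rest of the profile is at most $me^{-k\gamma^2/64}$, which is at most $\gamma^{-2}$ at $k=K$. Its contribution to the sum in $B$ is zero if $F=0$, and otherwise at most

$$\int_0^\infty\sqrt{\min(me^{-x\gamma^2/64},F)/x}\;dx\lesssim\frac{\sqrt{F\ln(em/F)}}\gamma,$$

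as one sees by splitting the integral at $x=64\gamma^{-2}\ln(m/F)$. So, for a universal integer $C_1\ge1$,

$$\overline N(h)\le F-G(\theta)+C_1\Lambda_\theta+CU .$$

It suffices to find $\theta$ with $C_1\Lambda_\theta\le G(\theta)+C\sqrt F/\gamma$.

Let $\theta_i=(\frac34-2^{-i-1})\gamma$ and $I_i=(\theta_i,\theta_{i+1}]$ for $i\ge0$. Let $j$ be the first index with $G(\theta_{j+1})\ge G(\theta_j)/16$. It exists because $G$ takes nonnegative integer values. For $i\le j$ we have $G(\theta_i)\le16^{-i}F$.

Cut $I_j$ into $16C_1$ equal intervals, and let $\theta$ be the midpoint of one containing the fewest margins. That interval contains at most $G(\theta_{j+1})/C_1\le G(\theta)/C_1$ margins.

Divide the other inner examples into classes $0,\dots,j$. Class $i$ consists of those with margin in $I_i$, with $(0,\theta_0]$ added to class $0$ and $(\theta_{j+1},\gamma]$ added to class $j$. Class $i$ has at most $16^{-i}F$ members. Their margins are at distance at least $c2^{-i}\gamma$ from $\theta$: they are separated from it by $I_{i+1}$ if $i<j-1$, and by half of the chosen interval otherwise.

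Merging lists can only increase the rank of each entry, so $\Lambda$ is subadditive under merging. A list of $p$ entries has $\Lambda\le p$, and it has $\Lambda\le2\sqrt p/a$ if all its entries are at least $a$. Hence

$$C_1\Lambda_\theta\le G(\theta)+C\sum_{i\ge0}2^{-i}\sqrt F/\gamma,$$

as required. ∎

The improvement over both earlier bounds can be polynomial. Fix $\delta$ and suppose that the margins are evenly spread, say $\nu_t=(-1)^t\,t/(4m)$.

- In (7), $\mu_k\ge c/\sqrt k$ for $k<m$. So the bound is at least $c\min_k\big(k^{-1/2}+\sqrt{k/m}\big)\ge cm^{-1/4}$.
- In the bound of [LS25], $F\ge m/2$ and $F-N\ge c\gamma m-1$. So the bound on $\overline E-\widehat E$ is at least $c\min_\gamma\big(\gamma+1/(\gamma\sqrt m)\big)\ge cm^{-1/4}$.
- Here $\Lambda=\sum_i\min(1,4m/i^{3/2})$ is of order $m^{2/3}$. So Corollary 4.2 gives $|\overline E-\widehat E|=O(m^{-1/3})$.

All these bounds are uniform over classifiers. A particular algorithm may do better. For example, Hanneke and Kontorovich [HK26] remove the factor $\ln(e\gamma^2m)$ for the hard-margin SVM on separable i.i.d. data.

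## 5 Conclusions

For arbitrarily dependent examples, the projection profile and the training error determine the worst-case generalization gap of linear classifiers up to a constant factor. The same analysis determines the optimal online regret in terms of the margin distribution.

The upper bound holds in particular for i.i.d. data. The lower bound uses samples that are not i.i.d., and we do not claim that the bound is optimal for every profile within the i.i.d. model. We have not optimized the constants, so our comparisons concern orders of magnitude. The online learner is not computationally efficient.

## References

[AB07] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proc. STOC*, 2021.

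[BDR21] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *Proc. COLT*, 2021.

[BM02] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. COLT*, 2009.

[GHR02] A. Garg, S. Har-Peled, and D. Roth. On generalization bounds, projection profile, and margin distribution. In *Proc. ICML*, 2002.

[GKL20] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *Proc. ICML*, 2020.

[HK26] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[KD17] A. Kabán and R. J. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.

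[KM15] V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. In *Advances in Neural Information Processing Systems*, 2015.

[LS25] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[McA03] D. McAllester. Simplified PAC-Bayesian margin bounds. In *Proc. COLT*, 2003.

[MSZ25] O. Montasser, A. Shetty, and N. Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015.

[SLC+12] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58(12), 2012.
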